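# Counting the Greedy Walk: A Short Proof of the HENN Query-Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The HENN graph of Dehghankar and Asudeh answers approximate nearest neighbor queries by greedy search through a hierarchy of $\varepsilon$-nets. Their main theorem bounds the query time by $O(d\cdot d^*\cdot\rho_\delta\cdot\log^2 n)$, where $d^*$ and $\rho_\delta$ measure the degree and accuracy of the graphs inside the layers.

We give a shorter proof. One pigeonhole argument on the greedy walk bounds the work in each layer, and one union bound supplies the nets. The $\varepsilon$-net theorem, the VC-dimension bound for rings, and the recurrence are not needed.

The original proof assumes that the search in each upper layer attains the recall bound $\rho_\delta$, and that $d^*$ bounds the degrees encountered. We make both assumptions explicit and show that the printed statement is false without either one.

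## 1 Introduction

In Approximate Nearest Neighbor (ANN) search, a set of $n$ points in $\mathbb R^d$ is preprocessed so that points close to a query can be found quickly. A widely used solution is HNSW [2], which searches greedily through graphs built on nested random samples. It can need linear time on adversarial inputs [3].

Dehghankar and Asudeh [1] introduced the **Hierarchical $\varepsilon$-Net Navigation Graph (HENN)**, in which each layer is an $\varepsilon$-net of the layer below. Their main result [1, Theorem 4] is a query time of $O(d\cdot d^*\cdot\rho_\delta\cdot\log^2 n)$.

Their proof, the only one we know of, has two parts. The first bounds the VC-dimension of rings and obtains small layers from the Haussler–Welzl theorem [4]. The second decomposes a ball around the query into empty rings, counts all data points in that ball, and solves a recurrence.

This paper simplifies both parts. The nets in HENN have a factor $\log n$ of slack, so a union bound is enough to produce them. For the query time, we **count only the nodes that the search visits**. Every block of $\Theta(d\log n)$ greedy steps passes the distance of a new point of the layer above, and few such points are left to pass. This gives a deterministic inequality for every hierarchy, query and run, with ties in distance allowed.

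As a second contribution, we clarify what the theorem can assert. The recall bound is defined for a random starting node, but the proof in [1] applies it to the node handed down by the layer above. Also, the statement refers to the average degree, while the proof charges $d^*$ for each node. We prove the theorem under the assumptions that the original proof uses. We do not prove the literal statement without them, because it is false (Proposition 5).

### 1.1 Paper Organization

Section 2 describes HENN and its query algorithm. Section 3 gives the running-time guarantees. Section 4 compares the two proofs and presents the counterexamples, and Section 5 concludes. Appendix A discusses related work, and Appendix B contains the complete proofs.

## 2 Hierarchical $\varepsilon$-net Navigation Graph (HENN)

This section recalls the setting of [1] and fixes notation.

**Data Model.** Let $X\subset\mathbb R^d$ have $n\ge2$ points. The closed balls of the distance function $dist$ have VC-dimension at most $D$, where $1\le D\le\kappa d$ for a constant $\kappa$. The exponential decay $m\ge1$ is a constant integer, and $b=2^m$. Logarithms are in base 2. As in [1, Appendix E], a distance evaluation costs one unit of time.

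**Definition 1 (Rings and Nets).** A *ring* is a set $\{x: t\le dist(x,p)\le t'\}$ with $p\in\mathbb R^d$ and $0\le t<t'$. Let $S\subseteq X$ have $s$ points. A subset of $S$ is a *net* of $S$ if it meets every ring containing more than $\varepsilon(s)\,s$ points of $S$, where
$$\varepsilon(s)=\frac{c_0\,b\,d\log s}{s}.$$

This is the choice of $\varepsilon$ in [1]. The constant $c_0$ is sufficiently large, and we take $c_0\ge8\kappa+2$. Throughout, we write
$$w=\lfloor c_0\,b\,d\log n\rfloor+1=O(d\log n).$$

**Definition 2 (HENN).** A HENN graph $\mathcal H$ consists of nonempty layers $X=\mathcal L_0\supseteq\dots\supseteq\mathcal L_L$ and an arbitrary navigation graph $\mathcal G_i$ on each $\mathcal L_i$, such that:

- for $i<L$, the layer $\mathcal L_{i+1}$ is a net of $\mathcal L_i$ with at most $|\mathcal L_i|/b$ points;
- the root $\mathcal L_L$ has at most $w$ points.

The second condition says that the construction is not stopped early. It includes the full-depth hierarchy to which the recurrence in [1] applies.

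### 2.1 HENN Graph Construction

The procedure BuildHENN of [1] repeatedly takes a net of the current layer, by sampling or by discrepancy halving. Its nets have at most $c_1\frac d\varepsilon\log\frac d\varepsilon$ points, for a constant $c_1<c_0$. Since $d/\varepsilon(s)=s/(c_0b\log s)\le s$, this is at most $s/b$. Definition 2 therefore covers both constructions.

Nets of the required size can also be obtained directly.

**Lemma 1.** *Let $S\subseteq X$ have $s\ge b$ points. With probability at least $1-1/s$, a sample of $\lfloor s/b\rfloor$ independent uniform draws from $S$ is a net of $S$.*

*Proof.* Sketch: take a union bound over the subsets of $S$ cut out by rings. See Appendix B.1. $\square$

### 2.2 Query Answering Using HENN

Given a query $q$, greedy search *visits* a node by examining all of its neighbors. It moves to a neighbor closest to $q$ if that neighbor is strictly closer than the current node. Otherwise it stops and returns the current node.

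The algorithm $\mathsf{Query}(\mathcal H,q)$ runs greedy search in $\mathcal G_L,\dots,\mathcal G_0$, in that order. The first search starts at a random node of the root. Each later search starts at the point returned by the previous one.

## 3 Theoretical Analysis

The cost of searching a layer depends on how accurately the layer above was searched. For a query $q$, define the *rank* of $v$ in $\mathcal L_i$ as
$$1+|\{x\in\mathcal L_i: dist(x,q)<dist(v,q)\}|.$$
However ties are broken, each of the $k$ nearest neighbors of $q$ in $\mathcal L_i$ has rank at most $k$.

**Definition 3 (Recall Bound [1]).** For $0<\delta\le1$, let $\rho_\delta$ be the least $k$ such that, in every layer and for every query, greedy search from a uniformly random node returns a node of rank at most $k$ with probability at least $\delta$.

For a run of $\mathsf{Query}$, let $r_i$ be the rank in $\mathcal L_i$ of the node returned in layer $i$. The run *attains the recall bound* if $r_i\le\rho_\delta$ for all $1\le i\le L$. The proof in [1] works on this event, since it uses the conclusion of [1, Lemma 3] at every level.

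Let $d^*\ge1$ bound the mean degree over the visits of the run. The maximum degree is always such a bound.

### 3.1 Running Time

We first consider one pair of consecutive layers.

**Lemma 2.** *Let $i<L$. A greedy search in $\mathcal G_i$ that starts at a point of rank $r$ in $\mathcal L_{i+1}$ visits at most $rw$ nodes.*

*Proof.* Sketch: successive blocks of $w$ visited nodes span disjoint rings, and each ring contains a point of $\mathcal L_{i+1}$. See Appendix B.2. $\square$

Adding over the layers gives the main theorem.

**Theorem 3.** *For every HENN graph $\mathcal H$, every query $q$, and every starting node in the root, $\mathsf{Query}(\mathcal H,q)$ makes at most*
$$w\,(1+r_1+\dots+r_L)\tag{1}$$
*visits. In particular, every run that attains the recall bound takes time*
$$O(d\cdot d^*\cdot\rho_\delta\cdot\log^2n).$$

*Proof.* See Appendix B.3. $\square$

**Note.** For $\delta=1$, every run attains the recall bound, so the guarantee holds in the worst case. For $\delta<1$, suppose as in [1] that each upper layer has $r_i\le\rho_\delta$ with probability at least $\delta$. A union bound then gives the guarantee with probability at least $1-L(1-\delta)$. If the assumption holds conditionally on the searches in the higher layers, the probability is at least $\delta^L$.

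A companion result [1, Corollary 3] extends the bound to the random layers of HNSW. For those layers, rings and nets can be avoided altogether, and the bound improves. Theorem 3 does not depend on this result.

**Proposition 4 (HNSW Guarantees).** *Form $\mathcal L_{i+1}$ by keeping each point of $\mathcal L_i$ independently with probability $1/b$, and let $\mathcal L_L$ be the last nonempty layer. With probability at least $1-2/n$, the following holds for all navigation graphs and all queries at once: every run that attains the recall bound takes time $O\big(d^*(\rho_\delta+d\log n)\log n\big)$.*

*Proof.* Sketch: no ball is much heavier in one layer than in the next. See Appendix B.4. $\square$

### 3.2 Preprocessing and Indexing

The hierarchy has at most $\sum_i n/b^i\le2n$ nodes. It can be built by applying Lemma 1 while the current layer has more than $w$ points, resampling whenever the sample is not a net. The expected number of attempts per layer is at most two.

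## 4 Advantages and Limitations

The table compares the two proofs.

| Step | Proof in [1] | This proof |
|---|---|---|
| Small nets exist | VC-dimension of rings, then the $\varepsilon$-net theorem | One union bound |
| Work in one layer | Sort the net points, decompose a ball, count its data points, then bound the walk | Pigeonhole on the walk |
| Total work | Pad the layers, induct, apply the Master Theorem | Add $L+1$ terms |

Our only external ingredient is the Sauer–Shelah lemma, which also underlies the $\varepsilon$-net theorem. The proofs of Lemma 2 and Theorem 3 cite nothing.

Counting the walk also handles ties. If all points are equidistant from $q$, the ball in [1, Lemma 3] contains all $n$ of them, so that lemma needs a general-position assumption. A greedy walk never visits two nodes at the same distance from $q$, so Lemma 2 needs none. Moreover, by (1), it suffices that the *mean* of the $r_i$ be $O(\rho_\delta)$.

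The limitations are the two assumptions inherited from the original proof. Neither can be dropped.

**Proposition 5.** *Fix $m\ge1$ and $0<\delta<1$. For arbitrarily large $n$, each of the following occurs for some HENN graph on $n$ points of the real line.*

*(a) Every navigation graph is a path and $\rho_\delta\le2/(1-\delta)$, yet some query always makes more than $n/4$ visits.*

*(b) Every navigation graph has average degree below $4$ and $\rho_1=1$, yet some query always evaluates at least $n-1$ distances.*

*Proof.* See Appendix B.5. $\square$

In both cases, a literal reading of [1, Theorem 4] would give time $O(\log^2n)$.

## 5 Conclusion

The HENN query-time bound follows from one observation: in $w$ steps, a greedy walk passes the distance of a point of the layer above. This yields an explicit bound on every run and shows exactly where the degree and the recall bound enter.

# Appendix

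## A Related Work

**HENN.** The closest work is [1]. The data structure, the recall bound, the target running time, and the idea of applying the net property to rings centered at the query all come from there. Lemma 2 reverses the roles in [1, Lemma 3]. There, net points delimit the rings and data points are counted. Here, the walk delimits the rings and net points are counted.

**Skip Lists and Sampled Hierarchies.** Bounding the work in a level by the gaps between promoted elements is the standard analysis of skip lists, both randomized [7] and deterministic [8]. Lemma 2 and Proposition 4 apply this idea to the order given by distance from $q$. Geometric versions include the Delaunay hierarchy [9] and the analysis of HNSW with exact Delaunay graphs [2]. Bhamidi et al. [10] prove accuracy and expected hop bounds for a related hierarchy on point-process inputs. Lu and Tao [11] analyze a greedy walk in a single graph through the sampled vertices it meets.

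**Nets by a Union Bound.** The argument of Lemma 1 is folklore, and is essentially the Occam's razor bound of [12]. The theorem of Haussler and Welzl [4] improves on it by making the sample size independent of $s$. Our observation is only that HENN does not need this improvement.

## B Proofs

### B.1 Proof of Lemma 1

The Sauer–Shelah lemma [5, 6] states that a family of VC-dimension at most $D$ cuts at most $\sum_{j\le D}\binom sj\le(s+1)^D$ distinct subsets from a set of $s$ points. For $s\ge2$ this is less than $s^{2D}$. So the subsets of $S$ cut out by balls, together with the empty set, number at most $s^{2D}$. Since $S$ is finite, every ring cuts out a difference of two such subsets. Rings therefore cut out at most $s^{4D}$ subsets.

Fix one of these with more than $\varepsilon(s)s$ points. There are $\lfloor s/b\rfloor\ge s/(2b)$ draws, so all of them miss it with probability at most
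$$e^{-\varepsilon(s)s/(2b)}\le s^{-c_0d/2}\le s^{-4D-1}.$$
By the union bound, the sample fails to be a net with probability at most $1/s$. $\square$

### B.2 Proof of Lemma 2

Suppose the search visits $rw+1$ nodes $v_0,v_1,\dots,v_{rw}$, where $v_0$ is the starting point. Their distances to $q$ satisfy $t_0>t_1>\dots>t_{rw}$. For $j=1,\dots,r$, consider the ring
$$R_j=\{x:\ t_{jw}\le dist(x,q)\le t_{(j-1)w+1}\}.$$
It contains the $w$ points $v_{(j-1)w+1},\dots,v_{jw}$ of $\mathcal L_i$. Since $w>c_0bd\log|\mathcal L_i|$, it also contains a point of the net $\mathcal L_{i+1}$.

The $r$ rings are disjoint, and all their points are strictly closer to $q$ than $v_0$. Hence $v_0$ has rank at least $r+1$ in $\mathcal L_{i+1}$, a contradiction. $\square$

### B.3 Proof of Theorem 3

The search in the root never repeats a node, so it makes at most $w$ visits. For $i<L$, the search in layer $i$ starts at a point of rank $r_{i+1}$ in $\mathcal L_{i+1}$, so it makes at most $wr_{i+1}$ visits by Lemma 2. Adding these bounds gives (1).

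Since $1\le|\mathcal L_L|\le n/b^L$, we have $L\le\log n$. A visit to a node costs $O(1+\text{its degree})$. If every $r_i\le\rho_\delta$, the total time is therefore
$$O\big(d^*w(1+L\rho_\delta)\big)=O(d\cdot d^*\cdot\rho_\delta\cdot\log^2n).\qquad\square$$

### B.4 Proof of Proposition 4

Let $h=\lceil2\log n\rceil\le n^2$. The layer $\mathcal L_h$ is nonempty with probability at most $nb^{-h}\le1/n$.

Fix $i<h$ and a subset $B$ cut from $X$ by a ball. Put $y=|B\cap\mathcal L_i|$ and $z=|B\cap\mathcal L_{i+1}|$. Then
$$\mathbb E\big[2^{-z}\mid\mathcal L_i\big]=\Big(1-\frac1{2b}\Big)^y\le2^{-y/(2b)},$$
so $\mathbb E\,2^{y/(2b)-z}\le1$. By Markov's inequality,
$$y\le2b\big(z+(2D+3)\log n\big)\tag{2}$$
except with probability $n^{-2D-3}$. By B.1 there are at most $n^{2D}$ sets $B$. So with probability at least $1-2/n$, we have $L<h$ and (2) holds for all $B$ and all $i<h$.

On this event, take any run and any layer $i\le L$. Let $B$ consist of the points of $X$ strictly closer to $q$ than the starting node in layer $i$. This set is empty or is cut out by a ball, so (2) applies. The search in layer $i$ makes at most $1+y$ visits. Also $z=r_{i+1}-1$ if $i<L$, and $z=0$ if $i=L$.

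Summing (2) over the layers gives $O(r_1+\dots+r_L+d\log^2n)$ visits. The claim follows from $r_i\le\rho_\delta$ and $L=O(\log n)$. $\square$

### B.5 Proof of Proposition 5

Let $n=b^L$ with $L\ge2$, let $X=\{0,\dots,n-1\}$, and let $\mathcal L_i$ consist of the multiples of $b^i$ in $X$. The layers shrink by exactly the factor $b$, as in [1, Corollary 1], and the root is $\{0\}$.

A ring on the line is a union of two intervals. For $i<L$, suppose a ring contains more than $c_0b\log|\mathcal L_i|\ge2b$ points of $\mathcal L_i$. Then one interval contains $b$ consecutive points of $\mathcal L_i$, and one of these lies in $\mathcal L_{i+1}$. So the layers satisfy Definition 2.

Call a path *sorted* if it joins its points in increasing order. By convexity of $x\mapsto|x-q|$, every node of a sorted path that is not nearest to $q$ has a strictly closer neighbor.

**(a)** Let $\mathcal G_0$ be the sorted path on $X$. For $1\le i<L$, let $\mathcal G_i$ be the sorted path on $\mathcal L_i\setminus\{0\}$, plus an edge joining its largest point $u_i=n-b^i$ to $0$.

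Searches in layers $0$ and $L$ always return rank 1. In any other layer, take any query and any start other than $0$ and $u_i$. If the search moves to $u_i$, then $u_i$ is closer to the query than its predecessor. It is then the nearest point of the layer, and the search stops. So the search never reaches $0$, and it returns a nearest point of $\mathcal L_i\setminus\{0\}$, which has rank at most 2.

If $|\mathcal L_i|\ge2/(1-\delta)$, these starts make up at least a $\delta$ fraction of the layer. Otherwise every rank in the layer is below $2/(1-\delta)$. Hence $\rho_\delta\le2/(1-\delta)$.

Now let $q=n/4$. The query starts at $0$. In each layer $1\le i<L$, the only neighbor of $0$ is $u_i\ge n/2$, which is not strictly closer to $q$. The search therefore enters layer $0$ at the point $0$, and then visits $0,1,\dots,n/4$.

**(b)** Use the sorted path in every layer, and in $\mathcal G_0$ also join $0$ to every other node. Every search returns a nearest point, so $\rho_1=1$. Each graph has fewer than twice as many edges as nodes, so its average degree is below 4. The query $q=0$ visits the node $0$ in layer $0$ and examines all $n-1$ of its neighbors. $\square$
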